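\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short optimality proof for periodic controls\\
of a plug flow reactor model with fixed residence time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an isothermal reaction of order $n$ in a plug flow reactor with
bounded measurable periodic inputs. The mean outflow of the reactant is
minimized for a prescribed mean feed. The flow-rate is either constant, or is a
second control that displaces one reactor volume per period. Yevgenieva, Zuyev,
Benner, and Seidel-Morgenstern gave an optimality theorem for each setting. We
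derive both theorems from one observation: the constraints fix the
flow-weighted mean of every affine function of the inlet concentration. For
$n>1$, the inlet-to-outlet map lies above its chord, so an admissible control is
optimal exactly when its concentration is bang-bang. For $n<1$, provided that
the reactant is never exhausted, a tangent replaces the chord and a constant
concentration is optimal. For $n=1$, the cost is constant.
\end{abstract}

\section{Introduction}

Periodic forcing is a classical way of raising the conversion in a nonlinear
chemical reactor~\cite{D67}. For lumped models with isoperimetric constraints,
bang-bang strategies have been derived from the Pontryagin maximum
principle~\cite{ZSB17,BSZ19}. For the isothermal plug flow reactor (PFR), the
state equation can be integrated along characteristics, and periodic and steady
operation were compared on this basis in~\cite{G85}.

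Optimal periodic controls for the PFR were found by Yevgenieva, Zuyev, Benner,
and Seidel-Morgenstern, both for a controlled inlet
concentration~\cite[Theorem~2.1]{YZBS} and for simultaneous control of the
concentration and the flow-rate~\cite[Theorem~3.1]{YZBS}. (All numbering and
comparisons refer to the arXiv version of that paper; we have not examined the
proofs in the journal version.) Their argument, the only earlier one known to
us, compares each admissible control with a bang-bang control tailored to it.
This requires auxiliary classes of controls, the existence of a threshold with
level sets of prescribed measure, and estimates on each side of the threshold.
For two inputs, the construction is repeated with a further division into cases.

In this paper, we compare all controls with a single affine function instead.
Our contributions are as follows:
\begin{itemize}
\item both theorems are deduced, under their original hypotheses, from one
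elementary lemma, with no thresholds or auxiliary classes;
\item the same lemma gives the optimal value and all the optimal controls;
\item when the residence time equals the period and the mean feed is fixed,
modulating the flow-rate is shown not to lower the optimal cost.
\end{itemize}

The ingredients are known. Bounding the mean of a convex or concave function by
its chord is the inequality of Edmundson--Madansky and
Lah--Ribari\v{c}~\cite{M59,LR73} (see also~\cite{KMP16}), and the tangent bound
is Jensen's inequality. The integral form of the cost, the convexity properties
of its integrand, and the single-input argument for $n\le1$ appear
in~\cite{YZBS}. The simplification comes from applying the chord bound with the
flow-rate as the weight. We prove every inequality that we use.

Section~\ref{sec:one} contains the lemma and the single-input theorem.
Section~\ref{sec:two} treats the controlled flow-rate. In
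Section~\ref{sec:case} we revisit the numerical example of~\cite{YZBS}, and
Section~\ref{sec:conc} concludes.

\section{Plug flow reactor model with a constant flow-rate}\label{sec:one}

Fix a reactor length $L>0$, a kinetic constant $k>0$, a reaction order $n>0$,
and a flow-rate $v>0$. The concentration $C_A$ of the reactant satisfies
\begin{equation}\label{pde}
\frac{\partial C_A}{\partial t}+v\frac{\partial C_A}{\partial x}=-kC_A^n,
\qquad C_A(0,t)=c(t),\qquad (x,t)\in[0,L]\times\mathbb R.
\end{equation}
The control $c$ takes values in $[a,b]:=[C_{min},C_{max}]$, where $0<a<b$.

Along a characteristic, the concentration obeys $\dot z=-kz^n$. In time $T$,
this equation carries an initial value $\xi\in[a,b]$ to
\[
\Phi_T(\xi)=
\begin{cases}
\xi e^{-kT}, & n=1,\\[2pt]
\bigl(\xi^{1-n}+(n-1)kT\bigr)^{\frac1{1-n}}, & n\ne1,
\end{cases}
\]
provided that
\begin{equation}\label{pos}
a^{1-n}>(1-n)kT.
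\end{equation}
Condition~\eqref{pos} says that the reactant is not exhausted by time $T$. It is
automatic for $n\ge1$. For $n<1$ and $T=L/v$, it is exactly the lower bound on
$C_{min}$ assumed in~\cite[Theorem~2.1]{YZBS}. The solution of~\eqref{pde} is then
\begin{equation}\label{sol1}
C_A(x,t)=\Phi_{x/v}\bigl(c(t-x/v)\bigr).
\end{equation}
As in~\cite{YZBS}, this formula also defines the solution when $c$ is only
measurable. We write $\mu$ for the Lebesgue measure.

\begin{definition}
Given $\tau>0$ and $\overline C\in[a,b]$, let $\mathcal U_\tau$ be the set of
measurable $\tau$-periodic functions $c:\mathbb R\to[a,b]$ with
$\frac1\tau\int_0^\tau c(t)\,dt=\overline C$.
\end{definition}

\begin{problem}\label{prob1}
Minimize the mean outflow $J[c]=\frac1\tau\int_0^\tau C_A(L,t)\,v\,dt$ over
$c\in\mathcal U_\tau$.
\end{problem}

The following statement contains~\cite[Theorem~2.1]{YZBS}.

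\begin{theorem}\label{th1}
Put $T=L/v$.
\begin{itemize}
\item[1)] If $n=1$, then $J[c]=v\,\overline C e^{-kT}$ for every
$c\in\mathcal U_\tau$.
\item[2)] If $n<1$ and~\eqref{pos} holds, then $c\in\mathcal U_\tau$ is optimal
if and only if $c=\overline C$ a.e.
\item[3)] If $n>1$, then the optimal controls are, up to null sets, exactly the
$\tau$-periodic functions equal to $a$ on a measurable set $A^-\subset[0,\tau)$
and to $b$ on $[0,\tau)\setminus A^-$, where
\begin{equation}\label{measure}
\mu(A^-)=\frac{b-\overline C}{b-a}\,\tau .
\end{equation}
\end{itemize}
\end{theorem}

We state the lemma with a weight, so that it also covers Section~\ref{sec:two}.
Given $m\in[a,b]$, define an affine function $\ell$ and a set $E\subset[a,b]$ by
\[
\begin{array}{lll}
n=1:\quad & \ell(\xi)=\Phi_T(\xi), & E=[a,b];\\[6pt]
n<1: & \ell(\xi)=\Phi_T(m)+\Phi_T'(m)(\xi-m), & E=\{m\};\\[6pt]
n>1: & \ell(\xi)=\dfrac{b-\xi}{b-a}\,\Phi_T(a)+\dfrac{\xi-a}{b-a}\,\Phi_T(b),\qquad
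& E=\{a,b\}.
\end{array}
\]

\begin{lemma}\label{lem}
Let $T>0$ satisfy~\eqref{pos}. Let $c:[0,\tau]\to[a,b]$ and
$w:[0,\tau]\to(0,\infty)$ be measurable, with $\int_0^\tau w\,dt=1$ and
$\int_0^\tau cw\,dt=m$. Then
\[
\int_0^\tau\Phi_T(c(t))\,w(t)\,dt\ge\ell(m),
\]
with equality if and only if $c(t)\in E$ a.e.
\end{lemma}

\begin{proof}
For $n\ne1$ we have
\[
\Phi_T'(\xi)=\bigl(1+(n-1)kT\xi^{n-1}\bigr)^{\frac n{1-n}},
\]
and the expression in parentheses is positive and strictly increasing on
$[a,b]$. If $n<1$, then $\Phi_T$ is therefore strictly convex and lies above its
tangent $\ell$. If $n>1$, it is strictly concave and lies above its chord
$\ell$. Thus, for every $n$, the function $\Phi_T-\ell$ is nonnegative on
$[a,b]$ and vanishes exactly on $E$. Since $\ell$ is affine,
$\int_0^\tau\ell(c)\,w\,dt=\ell(m)$. Hence
\[
\int_0^\tau\Phi_T(c)\,w\,dt-\ell(m)=\int_0^\tau(\Phi_T-\ell)(c)\,w\,dt\ge0 .
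\]
As $w>0$, the last integral vanishes if and only if $c(t)\in E$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
By~\eqref{sol1} and periodicity, $J[c]=\frac v\tau\int_0^\tau\Phi_T(c(t))\,dt$.
Lemma~\ref{lem} with $w=1/\tau$ and $m=\overline C$ gives
$J[c]\ge v\,\ell(\overline C)$ on $\mathcal U_\tau$, with equality if and only
if $c(t)\in E$ a.e. This proves 1) and 2). For 3), it remains to note that a
function equal to $a$ on $A^-$ and to $b$ on $[0,\tau)\setminus A^-$ has mean
$\overline C$ exactly when~\eqref{measure} holds, and that the right-hand side
of~\eqref{measure} lies in $[0,\tau]$.
\end{proof}

\begin{remark}
In all three cases, the optimal value is $v\,\ell(\overline C)$. It does not
depend on $\tau$.
\end{remark}

\section{Plug flow reactor model with a controlled flow-rate}\label{sec:two}

Now let $v=v(t)\in[v_{min},v_{max}]$ in~\eqref{pde} be a second control, where
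$0<v_{min}<v_{max}$. Fix $\tau>0$, $\overline C\in[a,b]$, and
$\overline v\in[v_{min},v_{max}]$. As in~\cite{YZBS}, assume that
\begin{equation}\label{feas}
\tau v_{min}\le L\le\tau v_{max},\qquad
m:=\frac{\tau\,\overline C\,\overline v}{L}\in[a,b].
\end{equation}

\begin{definition}
Let $\mathcal V_\tau$ be the set of measurable $\tau$-periodic pairs
$(c,v):\mathbb R\to[a,b]\times[v_{min},v_{max}]$ such that
\begin{gather}
\int_0^\tau v(t)\,dt=L,\label{vol}\\
\frac1\tau\int_0^\tau c(t)v(t)\,dt=\overline C\,\overline v.\label{feed}
\end{gather}
\end{definition}

The function $V(t)=\int_0^tv(s)\,ds$ is an increasing bijection of $\mathbb R$,
and $x-V(t)$ is constant along characteristics. So~\eqref{sol1} is replaced by
\begin{equation}\label{sol2}
C_A(x,t)=\Phi_{t-r}\bigl(c(r)\bigr),\qquad r=V^{-1}\bigl(V(t)-x\bigr).
\end{equation}
By~\eqref{vol} and periodicity, $V(t)-L=V(t-\tau)$. Hence $t-\tau\le r\le t$,
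with $r=t-\tau$ at $x=L$. In other words, the residence time is always $\tau$.

\begin{problem}\label{prob2}
Minimize $J[c,v]=\frac1\tau\int_0^\tau C_A(L,t)\,v(t)\,dt$ over
$(c,v)\in\mathcal V_\tau$.
\end{problem}

The optimal strategies proposed in~\cite{YZBS} form the following class.

\begin{definition}\label{defB}
Call $(c,v)\in\mathcal V_\tau$ a \emph{bang-bang pair} if, up to null sets,
there are measurable partitions $[0,\tau)=A^-\cup A^+=B^-\cup B^+$ such that
\[
c=a\text{ on }A^-,\quad c=b\text{ on }A^+,\qquad
v=v_{min}\text{ on }B^-,\quad v=v_{max}\text{ on }B^+.
\]
The class $\mathcal B_\tau$ consists of the bang-bang pairs for which
$\mu(A^+\cap B^-)$ is largest.
\end{definition}

Parts 1) and 3) of the next statement contain~\cite[Theorem~3.1]{YZBS}.

\begin{theorem}\label{th2}
Assume~\eqref{feas}, put $T=\tau$, and let $(c,v)\in\mathcal V_\tau$.
\begin{itemize}
\item[1)] If $n=1$, then $J[c,v]=\overline C\,\overline v\,e^{-k\tau}$.
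\item[2)] If $n<1$ and~\eqref{pos} holds, then $(c,v)$ is optimal for
Problem~\ref{prob2} if and only if $c=m$ a.e.
\item[3)] If $n>1$, then $(c,v)$ is optimal for Problem~\ref{prob2} if and only
if $c(t)\in\{a,b\}$ a.e. In particular, every pair in $\mathcal B_\tau$ is
optimal. Moreover, $\mathcal B_\tau$ is nonempty.
\end{itemize}
\end{theorem}

\begin{proof}
By~\eqref{sol2}, $C_A(L,t)=\Phi_\tau(c(t-\tau))=\Phi_\tau(c(t))$.
Constraints~\eqref{vol} and~\eqref{feed} are the hypotheses of Lemma~\ref{lem}
for $w=v/L$. Therefore
\begin{equation}\label{bound}
J[c,v]=\frac L\tau\int_0^\tau\Phi_\tau(c)\,w\,dt\ge\frac L\tau\,\ell(m),
\end{equation}
with equality if and only if $c(t)\in E$ a.e.

This bound is attained for every flow-rate satisfying~\eqref{vol}, for example
$v\equiv L/\tau$. If $n\le1$, take $c\equiv m$. If $n>1$, take $c=b$ on a set
$A^+$ and $c=a$ on $[0,\tau)\setminus A^+$. Then~\eqref{feed} reads
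\begin{equation}\label{W}
\int_{A^+}v\,dt=W:=\frac{m-a}{b-a}\,L\in[0,L],
\end{equation}
which holds for $A^+=[0,V^{-1}(W))$. All the assertions about optimality follow.

It remains to exhibit a member of $\mathcal B_\tau$. For a flow-rate with values
in $\{v_{min},v_{max}\}$, condition~\eqref{vol} reads
\[
\mu(B^-)=\sigma:=\frac{\tau v_{max}-L}{v_{max}-v_{min}}\in[0,\tau].
\]
Together with~\eqref{W}, this gives
$\mu(A^+\cap B^-)\le\min\{\sigma,W/v_{min}\}$ for every bang-bang pair. Equality
holds for $B^-=[0,\sigma)$ and $A^+=[0,V^{-1}(W))$, because one of these
intervals contains the other.
\end{proof}

\begin{remark}
In~\cite[Definition~3.2]{YZBS}, the class $\mathcal B_\tau$ is also described
explicitly, according to the sign of a constant $\kappa$. In our notation,
$\kappa=(b-a)(v_{max}-v_{min})(W-\sigma v_{min})$. If $\kappa\le0$, the largest
overlap is $W/v_{min}$. It occurs exactly when $A^+\subset B^-$, and then
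$\mu(A^+)=W/v_{min}$. If $\kappa>0$, the largest overlap is $\sigma$. It occurs
exactly when $A^-\subset B^+$, and then $\mu(A^-)=(L-W)/v_{max}$. The inclusions
are understood up to null sets. These are cases (i) and (ii) of that definition.
\end{remark}

\begin{remark}
The optimal value $\frac L\tau\ell(m)$ is attained with the constant flow-rate
$L/\tau$. Under~\eqref{vol} and~\eqref{feed}, the second control therefore
brings no gain.
\end{remark}

\section{Case study}\label{sec:case}

We take the data of~\cite[Section~4]{YZBS}, in SI units:
\begin{gather*}
n=2,\quad k=10^{-3},\quad L=1,\quad \tau=100,\quad
a=0.5,\quad \overline C=1,\quad b=1.5,\\
v_{min}=0.005,\quad \overline v=0.01,\quad v_{max}=0.015.
\end{gather*}
Here $m=1$ and $\Phi_\tau(\xi)=10\xi/(10+\xi)$. Problem~\ref{prob1} with
$v=0.01$ and Problem~\ref{prob2} have the same optimal value,
\[
0.01\cdot\frac12\Bigl(\frac{10}{21}+\frac{30}{23}\Bigr)\approx8.9027\cdot10^{-3}.
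\]
This is about $2.07\,\%$ below the steady-state cost $0.01\cdot\frac{10}{11}$.
Since $\sigma=50$ and $W=\frac12$, the member of $\mathcal B_\tau$ constructed
above has $B^-=[0,50)$ and $A^+=[0,\frac{200}3)$.

The smaller cost $6.8323\cdot10^{-3}$ is reported in~\cite{YZBS} for the pair
with $A^+=B^-=[0,50)$. This does not contradict~\eqref{bound}: the mean feed of
that pair is $0.0075$, whereas~\eqref{feed} requires $0.01$. The same reduced
feed and the same cost are obtained with $v\equiv0.01$ and $A^+=[0,25)$.

\begin{remark}
The example also shows why the comparison argument is delicate for two inputs.
The last step in the proof of~\cite[Lemma~3.4]{YZBS} uses
$\int_0^\tau(c_b-c)\,v\,dt=0$, where $(c,v)$ is the given pair and
$(c_b,v_b)\in\mathcal B_\tau$ is its competitor. However, $c_b$
satisfies~\eqref{feed} with $v_b$, and need not do so with $v$. For $c\equiv1$
and $v\equiv0.01$, we have $\mu(A^+)=\frac{200}3$, and the integral equals
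$\frac16$. The proof of Theorem~\ref{th2} needs no such step, and it confirms
the theorem stated in~\cite{YZBS}.
\end{remark}

\section{Conclusion and future work}\label{sec:conc}

When the residence time is fixed, the cost is a constant multiple of the
flow-weighted mean of one scalar function of the inlet concentration. Comparing
that function with a chord or a tangent proves both optimality theorems
of~\cite{YZBS} and identifies all the minimizers.

Without~\eqref{vol}, a time-varying flow-rate can give different residence times
to different fluid elements, and Lemma~\ref{lem} no longer applies directly.
Like~\cite{YZBS}, we make no claim about that problem or about non-isothermal
models.

\begin{thebibliography}{9}

\bibitem{BSZ19}
Benner, P., Seidel-Morgenstern, A., Zuyev, A.: Periodic switching strategies for
an isoperimetric control problem with application to nonlinear chemical
reactions. Appl. Math. Model. 69, 287--300 (2019)

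\bibitem{D67}
Douglas, J.M.: Periodic reactor operation. Ind. Eng. Chem. Process Des. Dev.
6(1), 43--48 (1967)

\bibitem{G85}
Grabm\"uller, H., Hoffmann, U., Sch\"adlich, K.: Prediction of conversion
improvements by periodic operation for isothermal plug-flow reactors. Chem. Eng.
Sci. 40, 951--960 (1985)

\bibitem{KMP16}
Krni\'c, M., Miki\'c, R., Pe\v{c}ari\'c, J.: Strengthened converses of the
Jensen and Edmundson--Lah--Ribari\v{c} inequalities. Adv. Oper. Theory 1(1),
104--122 (2016)

\bibitem{LR73}
Lah, P., Ribari\v{c}, M.: Converse of Jensen's inequality for convex functions.
Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz. 412--460, 201--205 (1973)

\bibitem{M59}
Madansky, A.: Bounds on the expectation of a convex function of a multivariate
random variable. Ann. Math. Statist. 30(3), 743--746 (1959)

\bibitem{YZBS}
Yevgenieva, Ye., Zuyev, A., Benner, P., Seidel-Morgenstern, A.: Periodic optimal
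control of a plug flow reactor model with an isoperimetric constraint.
arXiv:2308.04804 (2023). Journal version: J. Optim. Theory Appl. (2024),
doi:10.1007/s10957-024-02439-w

\bibitem{ZSB17}
Zuyev, A., Seidel-Morgenstern, A., Benner, P.: An isoperimetric optimal control
problem for a non-isothermal chemical reactor with periodic inputs. Chem. Eng.
Sci. 161, 206--214 (2017)

\end{thebibliography}

\end{document}
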